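# The Approximate Rank of ReLU Features on Data with Spectral Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable solvers for convex reformulations of two-layer ReLU networks rely on the premise that low-rank structure in the data carries over to the features. We quantify how much of it does. Suppose the second-moment eigenvalues of the data satisfy $\lambda_j\le j^{-2\beta}$ with $\beta\ge 3/4$. We prove that one $N$-dimensional space approximates every unit-norm ReLU neuron with root-mean-square error $(\log N)^{-(\beta+3/4)}$, up to a power of $\log\log N$. Nothing else is assumed about the data, and the bound is independent of the dimension and the sample size. Gaussian data show that the exponent is optimal.

Consequently, for $\beta\ge3/4$, the worst-case number of label-independent features that least squares needs in order to match every unit-norm two-layer network within $\varepsilon$ is $\exp(\tilde\Theta(\varepsilon^{-4/(4\beta+3)}))$. For $\beta<3/4$ we obtain the error exponent $2\beta$, which we do not prove optimal. The main tool is a dimension-free Littlewood–Offord inequality for inner products of independent vectors that satisfy an entropic regularity condition. We prove that the feature space exists, but do not give an efficient construction.

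## 1 Introduction

Training a sufficiently wide two-layer ReLU network with weight decay is equivalent to a convex program (Pilanci and Ergen, 2020). The program has one block of variables for each activation pattern, and the number of patterns is exponential in the rank of the data. Real data rarely have small rank, but their spectrum often decays.

The CRONOS solver of Feng, Frangella and Pilanci (2024) exploits this decay. Its analysis proves that each individual block inherits the spectral decay of the data. It then assumes polynomial decay for the matrix assembled from the sampled blocks. The step from one block to many raises a basic question:

> *If the data are approximately low-rank, what is the approximate rank of the set of all ReLU neurons?*

The answer bounds the spectrum of any hidden layer, however it was trained. It also determines how large a fixed linear model must be to compete with all two-layer networks.

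Sharp answers are known for special distributions, such as the uniform distribution on a sphere (Wu and Long, 2022). For arbitrary data with $\lambda_j\le j^{-2\beta}$, a net over the weights gives error of order $(\log N)^{-\beta}$. When $\beta>1/2$, combining a net with polynomial approximation improves the exponent to $\beta+1/2$. The remaining error sits at the kink of the ReLU. Going further requires that few points lie near the kink, and an arbitrary dataset can put most of its mass on each of exponentially many hyperplanes.

We show that this concentration can be removed at a controlled cost. Our contributions are as follows.

- We bound the approximate rank of all neurons in terms of the data spectrum alone, for every distribution with finite second moment (Theorem 5.1).
- For polynomial decay with $\beta\ge3/4$, the resulting exponent $\beta+3/4$ is optimal. In this range, Gaussian data are the worst case up to powers of $\log\log N$ (Corollary 5.3).
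- For the same range of $\beta$, we determine the worst-case spectral tail of a hidden layer and the number of fixed features needed to match two-layer networks. We also determine the correlational query complexity of least squares over such networks when the input distribution is known. These results are sharp up to lower-order logarithmic factors (Corollaries 5.5 and 5.6).
- We prove a decomposition of finitely supported laws on the unit ball into *regular* components, and an anti-concentration inequality for inner products of regular vectors (Proposition 4.3 and Theorem 4.4).

## 2 Related Work

This work draws on convex neural networks, linear approximation of neurons, and anti-concentration. Appendix A discusses each area and gives the origin of the ideas used in the proofs.

## 3 Background

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_*$ for the nuclear norm. The positive constants $c,C$ may change from line to line and are absolute unless subscripted. The notation $\tilde O,\tilde\Theta$ hides polylogarithmic factors and constants depending on $\beta$.

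### 3.1 Convex ReLU networks

A two-layer network and its weight-decay cost are
$$h(x)=\sum_j \alpha_j\langle u_j,x\rangle_+,\qquad \mathcal R(h)=\tfrac12\sum_j\big(|u_j|^2+\alpha_j^2\big).$$
We call $h$ *unit-norm* if $\mathcal R(h)\le1$. Its width is unrestricted.

Let $X\in\mathbb R^{n\times d}$ be a data matrix. The convex reformulation predicts with $\sum_iD_iX(v_i-w_i)$. Here $D_i$ is a diagonal activation pattern, and $v_i,w_i$ lie in the cone $\{v:(2D_i-I)Xv\ge0\}$. On that cone $D_iXv=(Xv)_+$. The features of the full program are therefore exactly the neurons $(Xv)_+$.

### 3.2 Approximate rank

Let $\mu$ be a distribution on $\mathbb R^d$, for example the empirical distribution of the rows of $X$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E_\mu xx^T$, with $\lambda_j=0$ for $j>d$. We measure approximate rank by the Kolmogorov width
$$w_N(\mu)=\inf_{\substack{V\subset L^2(\mu)\\ \dim V\le N}}\ \sup_{|u|\le1}\ \operatorname{dist}_{L^2(\mu)}\big(\langle u,\cdot\rangle_+,V\big).$$
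The subspace $V$ may depend on $\mu$, but not on the weights or the labels.

## 4 Approximating the ReLU by Localization

In this section $\mu$ and $\nu$ are finitely supported laws of a data point $x\in\mathbb R^d$ and a weight $u$ with $|u|\le1$. We regard functions of $(x,u)$ as matrices. The plan is to write $\mu\times\nu$ as a mixture of product laws, on each of which a polynomial approximates the ReLU well.

### 4.1 Polynomials on a cell

A *cell of size $\Gamma>0$* is a product law $\rho\times\rho'$ together with a representation, valid on its support,
$$\langle u,x\rangle=f(x)+g(u)+\Gamma\langle a(x),b(u)\rangle, \tag{1}$$
where $a$ and $b$ take values in the unit ball of $\mathbb R^d$. For a real random variable $S$, put
$$\mathcal Q_k(S)=\sup_z\mathbb P(|S-z|\le1/k).$$

**Lemma 4.1.** *Let $k\ge3$ be an integer. Consider a cell of size $\Gamma\le2$ whose data points form a set of diameter at most $4$. There are a function $\bar f(x)$ and a matrix $Q$ of rank at most $Ck^2(d+1)^{2k}$ such that, on the cell,*
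$$\mathbb E\big(\langle u,x\rangle_+-Q\big)^2\le 2k^{-4}+C\,\Gamma^2k^{-2}\,\mathcal Q_k\Big(\frac{\bar f+g}{\Gamma}+\langle a,b\rangle\Big).$$

A cell therefore has small error if its size is small or its pre-activation is anti-concentrated.

### 4.2 Regular laws

**Definition 4.2.** A finitely supported law $\rho$ on the unit ball is *$K$-regular* if, for every law $\tilde\rho\ll\rho$,
$$\max\Big\{|\mathbb E_{\tilde\rho}a-\mathbb E_\rho a|,\ \|\mathbb E_{\tilde\rho}aa^T-\mathbb E_\rho aa^T\|_*\Big\}\le\sqrt{\mathrm{KL}(\tilde\rho\|\rho)/K}.$$

Thus an observation carrying much less than $K$ nats barely changes the first two moments.

**Proposition 4.3 (Regular decomposition).** *Let $\mu$ be a law on a finite set, let $a$ map that set into the unit ball of $\mathbb R^d$, and let $K\ge1$. Then $\mu$ is a mixture of a remainder of weight at most $1/16$ and at most $4(d+2)^{8K}$ laws, under each of which $a$ has a $K$-regular law.*

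### 4.3 Anti-concentration

**Theorem 4.4.** *Let $(f,a)$ and $(g,b)$ be independent, where $f,g$ are real and $a,b\in\mathbb R^d$ have $K$-regular laws with covariances $\Sigma_a,\Sigma_b$. Let $D\ge3$ be an integer. Suppose the $D$ largest singular values of $\Sigma_a^{1/2}\Sigma_b^{1/2}$ sum to at least $1/128$. Then $S=f+g+\langle a,b\rangle$ satisfies*
$$|\mathbb Ee^{iTS}|\le\exp\Big(-\frac{cT^2}{D\log^4D}\Big)\qquad\text{for }1\le T\le \frac{cK}{\log^8D}.$$
*In particular, $\mathcal Q_k(S)\le C\sqrt D\,(\log^2 D)/k$ for $1\le k\le cK/\log^8D$.*

When $K$ is comparable to $D$, this gives the classical Littlewood–Offord order $D^{-1/2}$, up to logarithms. The coordinates of $a$ and of $b$ need not be independent.

### 4.4 The localization procedure

> **Algorithm 1: One round on a cell of size $\Gamma$**
>
> **Require:** regularity parameter $K$.
>
> 1. Apply Proposition 4.3 to $(\rho,a)$ and to $(\rho',b)$, and form all products of components. Products involving a remainder keep the representation (1).
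> 2. Declare a product of regular components *terminal* if $\|\Sigma_a^{1/2}\Sigma_b^{1/2}\|_*\ge1/64$.
> 3. On every other product of regular components, choose an invertible $\Lambda$ such that $a'=\Lambda(a-\mathbb Ea)$ and $b'=\Lambda^{-T}(b-\mathbb Eb)$ satisfy $\mathbb E|a'|^2,\mathbb E|b'|^2\le1/64$.
> 4. Split that product into four parts, according to whether $|a'|\le1/2$ and whether $|b'|\le1/2$. The part where both hold becomes a cell of size $\Gamma/4$, with vectors $2a'$ and $2b'$. The other three keep (1).

Terminal cells are not processed again. Theorem 4.4 will apply to them, while the mean squared size of the remaining cells decreases geometrically.

## 5 Theoretical Analysis

All proofs are in Appendix B.

### 5.1 The data spectrum controls all neurons

**Theorem 5.1 (Upper bound for any spectrum).** *Let $\mu$ be any distribution on $\mathbb R^d$ with $\lambda_1\le1$. Let $k\ge3$ be an integer and let $\varepsilon\in(0,1]$. Suppose*
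$$\lambda_j\le\varepsilon^2\,(k^2/j)^{3/2}\qquad\text{for }k\le j\le k^2.$$
*Then $w_N(\mu)\le C\varepsilon\log^{3/2}k$ for some $N$ with $\log N\le Ck\big(\log^{10}k+\log(1/\varepsilon)\big)$.*

**Theorem 5.2 (Lower bound for Gaussian data).** *Let $\mu$ be a centered Gaussian, and suppose $4\le 4N\le e^{k/32}$. Then $w_N(\mu)\ge c\,\lambda_k^{1/2}k^{-3/4}$.*

If $j^{3/2}\lambda_j$ is nonincreasing and $\lambda_k>0$, Theorem 5.1 applies with $\varepsilon=\lambda_k^{1/2}k^{-3/4}$, the quantity in the lower bound. Theorem 5.2 uses a standard dimension argument. The main work is in Theorem 5.1.

**Corollary 5.3 (Polynomial decay).** *Let $\beta>0$ and $\omega=\min\{\beta+3/4,\,2\beta\}$. If $\lambda_j\le j^{-2\beta}$ for all $j$, then for $N\ge16$,*
$$w_N(\mu)\le C_\beta\,\frac{(\log\log N)^{10\omega+3/2}}{(\log N)^{\omega}}.$$
*For the centered Gaussian with $\lambda_j=j^{-2\beta}$ in dimension $d\ge32\log(4N)+1$,*
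$$w_N(\mu)\ge c_\beta(\log N)^{-(\beta+3/4)}.$$
*The exponents agree when $\beta\ge3/4$.*

In the worst case, polynomial decay in the data thus becomes logarithmic decay in the features.

**Corollary 5.4 (Rank $r$).** *If $\lambda_1\le1$ and $\lambda_{r+1}=0$, then for $\varepsilon\in(0,1/2)$ we have $w_N(\mu)\le\varepsilon$ with $\log N=\tilde O(\sqrt r\,\varepsilon^{-2/3})$. For the standard Gaussian on $\mathbb R^r$ with $r$ large, error below $cr^{-3/4}$ requires $\log N\ge cr$.*

Up to logarithms, $r^{-3/4}$ is therefore the accuracy at which exponential dependence on the rank becomes unavoidable.

### 5.2 Hidden layers and fixed linear models

**Corollary 5.5.** *Fix $\beta\ge3/4$.*

1. *Suppose $\lambda_j(X^TX/n)\le j^{-2\beta}$ for all $j$. Then for every weight matrix $W$ and every $N\ge16$,*
$$\frac1n\sum_{j>N}\sigma_j\big((XW)_+\big)^2\le C_\beta\|W\|_F^2\,\frac{(\log\log N)^{C_\beta}}{(\log N)^{2\beta+3/2}}.$$
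*The exponent $2\beta+3/2$ cannot be increased.*
2. *Let $N(\varepsilon)$ be the least $N$ such that every $\mu$ with $\lambda_j\le j^{-2\beta}$ admits a subspace $V\subset L^2(\mu)$ of dimension at most $N$ satisfying*
$$\min_{\phi\in V}\|\phi-y\|\le\|h-y\|+\varepsilon\,\mathcal R(h)$$
*for all labels $y\in L^2(\mu)$ and all two-layer networks $h$. Then $\log N(\varepsilon)=\tilde\Theta(\varepsilon^{-4/(4\beta+3)})$ as $\varepsilon\to0$.*

In part 1 the weights may depend on the data in any way. These upper bounds concern actual neurons, that is, the cone-constrained features. They do not cover the features $D_iXv$ with $v$ unconstrained.

### 5.3 Query complexity of least squares

The gradient of the population squared loss depends on the labels only through correlations with functions of $x$. A *correlational query of tolerance $\tau$* submits a function $q$ with $\|q\|_{L^2(\mu)}\le1$ and receives $\mathbb E[q(x)y]$ up to an adversarial error $\tau$.

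**Corollary 5.6.** *Fix $\beta\ge3/4$ and let $\varepsilon$ be small. Suppose $\mu$ is known, $\lambda_j\le j^{-2\beta}$, and $\mathbb Ey^2\le1$. Consider finding a predictor whose mean squared error is within $\varepsilon$ of the infimum over unit-norm networks.*

1. *With unrestricted computation, $n_q$ queries of tolerance $\tau$ suffice, where $\log(n_q/\tau^2)=\tilde O(\varepsilon^{-4/(4\beta+3)})$. The output is a unit-norm network.*
2. *For a suitable Gaussian $\mu$, every algorithm that succeeds with probability $2/3$ for all labels needs $\log(n_q/\tau^2)\ge c_\beta\,\varepsilon^{-4/(4\beta+3)}$, whatever form its output takes.*

## 6 Conclusion

The spectrum of the data bounds the approximate rank of all ReLU neurons, with no assumption on tails, density or independence. For decay $j^{-2\beta}$ with $\beta\ge3/4$, the optimal error is $(\log N)^{-(\beta+3/4)}$ up to powers of $\log\log N$.

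Two questions remain open. For $\beta<3/4$, we show only that the optimal exponent lies between $2\beta$ and $\beta+3/4$. In addition, our subspace comes from a minimax argument. For a given weight matrix, a singular value decomposition attains the bound in Corollary 5.5. We do not know whether a subspace that serves all weights can be found in time polynomial in $n$, $d$ and $N$.

## Appendix A: Related Work

**Convex neural networks.** Pilanci and Ergen (2020) introduced the exact reformulation. Kim and Pilanci (2024) bound the loss from subsampling activation patterns, for isotropic Gaussian data with $n$ proportional to $d$. Feng et al. (2024) accelerate the subsampled program by Nyström preconditioning. Their spectral assumption concerns a fixed finite set of patterns. We study all patterns together, and we do not bound the running time of their solver.

**Linear approximation of neurons.** Lower bounds from nearly orthogonal families go back to Barron (1993). Yehudai and Shamir (2019) proved such bounds for single neurons, and Theorem 5.2 follows this line. Wu and Long (2022) characterize widths through kernel spectra and evaluate them on the sphere. Goel, Kanade, Klivans and Thaler (2017) use polynomials of degree $O(1/\varepsilon)$ for arbitrary bounded data. Goel and Klivans (2017) assume eigenvalue decay of a kernel Gram matrix, whereas we assume it only for the inputs. Paquette, Xiao and Zhu (2026) show that monomial activations with random weights preserve the power-law exponent of Gaussian data. To our knowledge, the optimal rate for arbitrary weights and arbitrary power-law data has not been determined before.

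**Anti-concentration and localization.** Chakrabarti and Regev (2011) and Rao and Yehudayoff (2018) prove anti-concentration for inner products of vectors drawn from large subsets of the cube. The latter obtain order $d^{-1/2}$ when the product of the two set sizes is at least $2^{1.01d}$. Hunter et al. (2024) and Alman, Patel and Servedio (2026) find structured regions of density $\exp(-\tilde O(\sqrt d))$ for low-rank matrices with small integer entries and for halfspaces, respectively.

Several of our ingredients have precedents. Restricting the domain before approximating by polynomials appears in Diakonikolas, Kane and Ren (2025). Entropy-bounded reweightings and decompositions appear in Barak, Kothari and Steurer (2017) and Eldan (2020). Passing to sums of independent copies before bounding a bilinear exponential sum is the device of Bourgain (2005). We combine that device with Lindeberg's replacement method.

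## Appendix B: Proofs of Main Results

We use the following published facts.

- **(F1) Quantum Pinsker inequality** (Watrous, 2018). If $\tilde M,M\succeq0$ have trace one and $\operatorname{range}\tilde M\subset\operatorname{range}M$, then $\mathcal D(\tilde M\|M):=\operatorname{tr}\tilde M(\log\tilde M-\log M)\ge\frac12\|\tilde M-M\|_*^2$.
- **(F2) Gaussian transport** (Talagrand, 1996). For $\gamma=\mathcal N(0,vI)$ and any law $\pi$, we have $W_2^2(\pi,\gamma)\le2v\,\mathrm{KL}(\pi\|\gamma)$.
- **(F3) Sudakov's inequality** (Vershynin, 2018). Let $\theta$ be a standard Gaussian vector. A set $\mathcal K$ with $\mathbb E\sup_{z\in\mathcal K}\langle\theta,z\rangle\le w$ can be covered by $\exp(Cw^2/r^2)$ balls of radius $r$.
- **(F4) Regularization** (Lasry and Lions, 1986, followed by mollification). For $r>0$, a bounded $1$-Lipschitz function on $\mathbb R^d$ is uniformly within $2r$ of a smooth function whose Hessian has operator norm at most $1/r$.
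- **(F5) Esseen's inequality** (Esseen, 1966). $\mathcal Q_k(S)\le\frac Ck\int_0^k|\mathbb Ee^{iTS}|\,dT$.

### B.1 Proof of Lemma 4.1

We have
$$|\sin\varphi|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos2j\varphi}{4j^2-1}.$$
The terms with $j>k$ sum to at most $C/k$ in absolute value. By Abel summation they also sum to at most $C/(k^2|\sin\varphi|)$. Each $\cos 2j\varphi$ is a polynomial of degree $2j$ in $\sin\varphi$. Put $z=2\sin\varphi$ and use $z_+=(z+|z|)/2$. This gives a polynomial $p$ of degree at most $2k$ with
$$|z_+-p(z)|\le\frac{C}{k(1+k|z|)}\qquad\text{for }|z|\le2.$$

Fixing $u$ in (1) shows that $|f(x)-f(x')|\le4+2\Gamma\le8$. Let $\bar f$ be $f$ rounded to a multiple of $k^{-2}$, so that $\bar f$ takes at most $Ck^2$ values. Put $s=(\bar f+g)/\Gamma$ and $S=s+\langle a,b\rangle$. Define $Q=\Gamma p(S)$ if $|s|\le1$, and $Q=\Gamma S_+$ otherwise. When $|s|>1$, the sign of $S$ is that of $s$.

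For fixed $u$, the function $Q(\cdot,u)$ is therefore a polynomial of degree at most $2k$ in $a(x)$ on each level set of $\bar f$. This proves the rank bound. The error bound follows from $|\langle u,x\rangle_+-\Gamma S_+|\le k^{-2}$ and $\mathbb E(1+k|S|)^{-2}\le C\mathcal Q_k(S)$. ∎

### B.2 Proof of Proposition 4.3

Lift $a$ to the unit vector $\hat a=(a,1,\sqrt{1-|a|^2})/\sqrt2$, and put $M_\rho=\mathbb E_\rho\hat a\hat a^T$. Let $\rho$ minimize the continuous functional
$$J(\rho)=-8K\operatorname{tr}(M_\rho\log M_\rho)+\mathrm{KL}(\rho\|\mu)$$
over laws on the support of $\mu$. Let $\Omega$ be the set of support points where $\hat a\in\operatorname{range}M_\rho$. It contains the support of $\rho$. On $\Omega$ define $\psi=-\hat a^T(\log M_\rho)\hat a\ge0$. For every law $\tilde\rho$ on $\Omega$,
$$J(\tilde\rho)=J_0(\tilde\rho)-8K\,\mathcal D(M_{\tilde\rho}\|M_\rho),\qquad J_0(\tilde\rho):=8K\,\mathbb E_{\tilde\rho}\psi+\mathrm{KL}(\tilde\rho\|\mu).$$
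Hence $J_0(\tilde\rho)\ge J(\tilde\rho)\ge J(\rho)=J_0(\rho)$, so $\rho$ also minimizes $J_0$. The Gibbs variational principle gives
$$\rho=e^{J(\rho)}e^{-8K\psi}\mathbf 1_\Omega\,\mu,\qquad J_0(\tilde\rho)=J(\rho)+\mathrm{KL}(\tilde\rho\|\rho).$$

The inequality $J(\tilde\rho)\ge J(\rho)$ now reads $8K\,\mathcal D(M_{\tilde\rho}\|M_\rho)\le\mathrm{KL}(\tilde\rho\|\rho)$. By (F1),
$$\|M_{\tilde\rho}-M_\rho\|_*\le\tfrac12\sqrt{\mathrm{KL}(\tilde\rho\|\rho)/K}.$$
Both $\frac12\mathbb Eaa^T$ and $\frac12\mathbb Ea$ are submatrices of the lifted second moment. Any reweighting of the law of $a$ lifts to a reweighting of $\rho$ with the same divergence. So the law of $a$ under $\rho$ is $K$-regular.

Since $J(\rho)\le J(\mu)\le8K\log(d+2)$, we have $p\rho\le\mu$ with $p=(d+2)^{-8K}$. Write $\mu=p\rho+(1-p)\mu'$ and repeat the construction on $\mu'$. After $\lceil3/p\rceil$ steps, the remainder has weight at most $e^{-3}<1/16$. ∎

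### B.3 Gaussian approximation on rare events

Let $\rho$ be $K$-regular, with mean $\bar a$ and covariance $\Sigma$. We record two consequences. First, expanding the product shows that for $|z|\le1$,
$$\big\|\mathbb E_{\tilde\rho}(a-z)(a-z)^T-\Sigma\big\|_*\le3\sqrt{\mathrm{KL}(\tilde\rho\|\rho)/K}+4|z-\bar a|. \tag{2}$$
Second, for a unit vector $e$, the density $1+\frac12\langle e,a-\bar a\rangle$ shifts the mean by $\frac12e^T\Sigma e$ along $e$. Its divergence from $\rho$ is at most $\frac14e^T\Sigma e$. Regularity and $\operatorname{tr}\Sigma\le1$ then give
$$\|\Sigma\|_{\rm op}\le1/K,\qquad\|\Sigma\|_F^2\le1/K. \tag{3}$$

**Lemma B.1.** *Let $a_1,\dots,a_m\sim\rho$ and $Z\sim\mathcal N(0,vI)$ be independent, and put $A=\sum_i(-1)^ia_i$. Let $\mathcal E$ be an event in these variables of probability at least $e^{-\kappa}$, where $\kappa>0$. Suppose that for some $\delta\in(0,1)$,*
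$$vK\ge\delta^{-4},\qquad v\kappa\le\delta^2m.$$
*Then the law of $(A,Z)$ given $\mathcal E$ can be coupled with $G\sim\mathcal N(0,m\Sigma+vI)$ so that, for some fixed vector $z_0$, the inequalities*
$$|A-z_0|\le C\sqrt m,\qquad|A-z_0+Z-G|\le C\delta\sqrt m$$
*hold together with probability at least $\frac12\exp(-C\kappa/\delta^2)$.*

*Proof.* Work under the conditional law, and put $r=\delta\sqrt m$. Let $\rho_i$ be the law of $a_i$ given $a_1,\dots,a_{i-1}$. Let $\bar a_i$ be its mean, and put $\kappa_i=\mathrm{KL}(\rho_i\|\rho)$. The chain rule gives
$$\sum_i\mathbb E\kappa_i+\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Z\mid a_1,\dots,a_m)\,\|\,\mathcal N(0,vI)\big)\le\kappa.$$
Applying (F2) conditionally on the $a_i$ yields $Z'\sim\mathcal N(0,vI)$, independent of them, with $\mathbb E|Z-Z'|^2\le2v\kappa\le2r^2$. Write
$$A=M+\Delta,\qquad M=\sum_i\xi_i,\quad \xi_i=(-1)^i(a_i-\bar a_i),\quad\Delta=\sum_i(-1)^i\bar a_i.$$
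The $\xi_i$ are martingale differences, so $\mathbb E|M|^2\le m$.

*Step 1: $W_1(M+Z',G)\le Cr$.* By Kantorovich duality and (F4), it suffices to compare expectations of a smooth $F$ with $\|\nabla^2F\|_{\rm op}\le1/r$. Take independent $g_1,\dots,g_m\sim\mathcal N(0,\Sigma)$, and replace $\xi_i$ by $g_i$ one index at a time. At index $i$, condition on $a_1,\dots,a_{i-1}$ and $g_{i+1},\dots,g_m$. Define
$$\phi(z)=F\Big(z+\sum_{j<i}\xi_j+\sum_{j>i}g_j\Big),\qquad q(z)=\mathbb E\langle\Sigma,\nabla^2\phi(z+Z')\rangle.$$
Gaussian integration by parts gives $q(z)=v^{-1}\mathbb E\langle\nabla\phi(z+Z'),\Sigma Z'\rangle$. By (3),
$$|\nabla q|\le\frac{\|\Sigma\|_F}{r\sqrt v}\le\frac{\delta^2}{r}. \tag{4}$$
For the Gaussian increment, it follows that
$$\mathbb E\phi(g_i+Z')-\mathbb E\phi(Z')=\frac12\int_0^1\mathbb Eq(\sqrt s\,g_i)\,ds=\frac{q(0)}2+O\Big(\frac{\delta^2}r\Big).$$
Since $\xi_i$ is conditionally centered and independent of $Z'$, Taylor's formula gives
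$$\mathbb E\phi(\xi_i+Z')-\mathbb E\phi(Z')=\int_0^1(1-s)\,\mathbb E\langle\xi_i\xi_i^T,\nabla^2\phi(Y_s)\rangle\,ds,\qquad Y_s=s\xi_i+Z'.$$
The posterior law of $a_i$ given $Y_s$ has expected divergence from $\rho$ equal to $\kappa_i+I(a_i;Y_s)$. This is at most $\kappa_i+1/(2v)$. By (2) and $|\bar a_i-\bar a|\le\sqrt{\kappa_i/K}$,
$$\mathbb E\big\|\mathbb E[\xi_i\xi_i^T\mid Y_s]-\Sigma\big\|_*\le7\sqrt{\kappa_i/K}+3\delta^2.$$
We may therefore replace $\xi_i\xi_i^T$ by $\Sigma$ at a cost of $1/r$ times this bound. The resulting expectation is $\mathbb Eq(s\xi_i)$, which is within $\delta^2/r$ of $q(0)$ by (4). So the two increments differ by at most $C(\sqrt{\kappa_i/K}+\delta^2)/r$.

Finally, $\frac1m\sum_i\mathbb E\kappa_i/K\le\delta^2/(vK)\le\delta^6$. Summing over $i$ gives a total error of at most $Cm\delta^2/r=Cr$. We can thus extend the coupling to include $G$, with $\mathbb E|M+Z'-G|\le Cr$.

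*Step 2: the drift lies near one of few points.* With probability at least $9/10$, the drift $\Delta$ belongs to the deterministic set
$$\mathcal K=\Big\{\sum_i(-1)^i\,\mathbb E_{\pi_i}a\ :\ \sum_i\mathrm{KL}(\pi_i\|\rho)\le10\kappa\Big\}.$$
For $s>0$ and any vector $\theta$, the Gibbs variational principle gives
$$s\sup_{z\in\mathcal K}\langle\theta,z\rangle\le10\kappa+\sum_i\log\mathbb E_\rho e^{s(-1)^i\langle\theta,a\rangle}.$$
For standard Gaussian $\theta$, each logarithm has expectation at most $s^2/2$ by Jensen's inequality. Optimizing over $s$ bounds the Gaussian width of $\mathcal K$ by $\sqrt{20m\kappa}$. By (F3), $\mathcal K$ is covered by $\exp(C\kappa/\delta^2)$ balls of radius $r$.

By Markov's inequality, with probability at least $1/2$ we have simultaneously
$$\Delta\in\mathcal K,\qquad|M|\le C\sqrt m,\qquad|M+Z-G|\le Cr.$$
Take $z_0$ to be the center of the ball most likely to contain $\Delta$ on this event. ∎

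### B.4 Proof of Theorem 4.4

Put $L=\log D$.

*Step 1: a common scale.* We find $t\in[K,CD]$ such that the projections $P_a,P_b$ onto the eigenvalues at least $1/t$ of $\Sigma_a,\Sigma_b$ satisfy
$$\operatorname{tr}(P_aP_b)\ge ct/L. \tag{5}$$

Let $\Sigma_a',\Sigma_b'$ be obtained by deleting the eigenvalues below $2^{-18}/D$. The sum of the top $D$ singular values is a norm, and it is at most $\sqrt D$ times the Frobenius norm. Since both covariances have trace at most one, each deletion changes this norm of $\Sigma_a^{1/2}\Sigma_b^{1/2}$ by at most $2^{-9}$. Hölder's inequality for Schatten norms, with exponents $4,2,4$, then gives
$$2^{-8}\le\|\Sigma_a'^{1/2}\Sigma_b'^{1/2}\|_*\le\|\Sigma_a'^{1/4}\Sigma_b'^{1/4}\|_F=\Big(\sum_{i,j}p_{ij}\sqrt{s_is_j'}\Big)^{1/2}.$$
Here $s_i,s_j'$ are the retained eigenvalues, and $p_{ij}$ are the squared inner products of their eigenvectors.

Since $\sum p_{ij}\max(s_i,s_j')\le2$, Cauchy–Schwarz gives $\sum p_{ij}\min(s_i,s_j')\ge c$. By (3), these minima lie in $[2^{-18}/D,1/K]$, which meets at most $CL$ dyadic intervals. One such interval $[1/t,2/t)$ contributes at least $c/L$ to the sum. This $t$ lies in $[K,CD]$ and satisfies (5). We also have
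$$t\Sigma_a\succeq P_a,\qquad t\Sigma_b\succeq P_b,\qquad\operatorname{rank}P_b\le t.$$

*Step 2: sums of independent copies.* Let $\delta=c_0/L$, where $c_0$ is a small absolute constant. The constants $c,C$ in Steps 2–4 do not depend on $c_0$. Fix $1\le T\le\delta^8K$, and choose an even $m$ with $t\le mT\le3t$. Put
$$v=\delta^4/T,\qquad\tau=\delta^4t\ge1.$$
Then $vK\ge\delta^{-4}$ and $v\tau\le\delta^8m$. For small $c_0$, Lemma B.1 therefore applies to events of probability at least $e^{-C\tau}$, and its conclusion holds with probability at least $e^{-C\delta^2t}$.

Let $\eta=|\mathbb Ee^{iTS}|$, and suppose for a contradiction that $\eta^{m^2}\ge e^{-\tau}$. Let $A$ and $B$ be alternating sums of $m$ independent copies of $a$ and of $b$. Put $\Phi(z)=\mathbb Ee^{iT\langle z,b\rangle}$. Jensen's inequality and expansion of the even power give
$$\eta^m\le\mathbb E_b\big|\mathbb E_{f,a}e^{iT(f+\langle a,b\rangle)}\big|^m\le\mathbb E|\Phi(A)|.$$
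Hence $\mathbb E|\Phi(A)|^m\ge e^{-\tau}$.

*Step 3: a well-spread law on which $\Phi$ is large.* Let $Z\sim\mathcal N(0,vI)$ be independent of $A$. Since $|\Phi|\le1$ and $\mathbb E|P_bZ|^2\le vt\le\delta^4m$, the event
$$\{|\Phi(A)|^m\ge e^{-\tau}/2\}\cap\{|P_bZ|^2\le2\delta^4m\}$$
has probability at least $e^{-\tau}/4$. Apply Lemma B.1 to this event. Let $\tilde A$ be $A-z_0$, conditioned further on the conclusion of the lemma. Then, almost surely,
$$|\tilde A|\le C\sqrt m,\qquad|\Phi(\tilde A+z_0)|^m\ge e^{-\tau}/2,\qquad|P_b(\tilde A-G)|\le C\delta\sqrt m. \tag{6}$$
After this conditioning, the law of $G$ has density at most $e^{C\delta^2t}$ with respect to $\mathcal N(0,m\Sigma_a+vI)$.

Let $(\tilde A',G')$ be an independent copy of $(\tilde A,G)$, and define
$$\chi=\mathbb E\exp\Big(-\frac T2|P_b(\tilde A-\tilde A')|^2\Big).$$
By (6), $|P_b(\tilde A-\tilde A')|^2\ge\frac12|P_b(G-G')|^2-C\delta^2m$. Evaluating the Gaussian integral gives
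$$\chi\le e^{C\delta^2t}\det\big(I+TP_b(m\Sigma_a+vI)P_b\big)^{-1/2}\le e^{C\delta^2t}\det(I+P_bP_aP_b)^{-1/2}.$$
By (5) and the inequality $\log(1+s)\ge s/2$ on $[0,1]$,
$$\chi\le\exp(C\delta^2t-ct/L). \tag{7}$$

*Step 4: the contradiction.* Put $F(y)=\mathbb Ee^{iT\langle\tilde A,y\rangle}$, and take a fresh $Z\sim\mathcal N(0,vI)$. Since $\mathbb Ee^{iT\langle z,B\rangle}=|\Phi(z)|^m$, the bounds in (6) give
$$\mathbb E\big[e^{iT\langle z_0,B\rangle}F(B+Z)\big]=\mathbb E\big[|\Phi(\tilde A+z_0)|^me^{-vT^2|\tilde A|^2/2}\big]\ge e^{-C\tau}.$$
As $|F|\le1$, the event $\{|F(B+Z)|\ge e^{-C\tau}/2\}$ has probability at least $e^{-C\tau}/2$. Apply Lemma B.1 to it. We obtain a fixed $z_1$, a Gaussian $H\sim\mathcal N(0,m\Sigma_b+vI)$, and an event of probability at least $e^{-C\delta^2t}$ on which $|B+Z-z_1-H|\le C\delta\sqrt m$. Therefore
$$\mathbb E\sup_{|e|\le C\delta\sqrt m}|F(z_1+H+e)|\ge e^{-C\delta^2t}. \tag{8}$$

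To bound the same quantity from above, expand
$$F(z_1+H+e)=\sum_{j\ge0}\frac{(iT)^j}{j!}\langle F_j(H),e^{\otimes j}\rangle,\qquad F_j(H)=\mathbb E_{\tilde A}\big[e^{iT\langle\tilde A,z_1+H\rangle}\tilde A^{\otimes j}\big].$$
Integrating over $H$ and using $Tm\Sigma_b\succeq P_b$, we get
$$\mathbb E|F_j(H)|^2\le\mathbb E\Big[|\langle\tilde A,\tilde A'\rangle|^j\,e^{-\frac{T^2m}2(\tilde A-\tilde A')^T\Sigma_b(\tilde A-\tilde A')}\Big]\le(Cm)^j\chi.$$
Summing the series bounds the left side of (8) by $e^{C\delta mT}\sqrt\chi$. Together with (7), this yields
$$-C\delta^2t\le C\delta t-ct/L,$$
which is false when $c_0$ is small.

*Conclusion.* We have shown that $\eta\le e^{-\tau/m^2}$. Since $m\le3t/T$ and $t\le CD$,
$$\eta\le\exp\Big(-\frac{\delta^4T^2}{9t}\Big)\le\exp\Big(-\frac{cT^2}{DL^4}\Big).$$
The bound on $\mathcal Q_k(S)$ follows from (F5), using the trivial bound for $T\le1$. ∎

### B.5 Proof of Theorem 5.1

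Put $\ell=\log k$.

*Step 1: normalization.* Work in an eigenbasis of $\mathbb Exx^T$, and divide $x$ by $\varepsilon k^{3/2}$. Then $\lambda_1\le\varepsilon^{-2}$, and $\lambda_j\le j^{-3/2}$ for $k\le j\le k^2$. We must achieve squared error $C\ell^3k^{-3}$.

The ReLU is $1$-Lipschitz, so each of the following operations changes every neuron by at most $k^{-3/2}$ in $L^2$.

- Delete the coordinates beyond $k^2$, or pad with zeros, so that $d=k^2$.
- Replace $x$ by its conditional expectation on a sufficiently fine finite partition. This does not increase second moments.
- Round $u$ to a sufficiently fine finite net of the unit ball.

Next define
$$R(x)^2=\frac{\varepsilon^2}{k}\sum_{j\le k}x_j^2+\sum_{k<j\le k^2}\sqrt j\,x_j^2,\qquad\text{so that}\quad\mathbb ER^2\le1+\ell.$$
The case $\mathbb ER^2=0$ is trivial. Otherwise, replace $\mu$ by the law of $x/R(x)$ under $R^2\mu/\mathbb ER^2$. By homogeneity of the ReLU, an approximant $\phi$ for the new law gives the approximant $R(x)\phi(x/R(x))$ for the old one, with value $0$ at $x=0$. Its squared error is larger by a factor of at most $1+\ell$.

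It now suffices to achieve squared error $C\ell^2k^{-3}$ for a finitely supported law all of whose points satisfy
$$|x_{\le k}|\le\sqrt k/\varepsilon,\qquad|x_{>D}|\le D^{-1/4}\quad\text{for }D\ge k. \tag{9}$$

*Step 2: reduction to random weights.* Suppose that for every law $\nu$ on the net, some matrix of rank at most $N_0$ approximates $r_u(x)=\langle u,x\rangle_+$ with mean squared error at most $\epsilon_0^2$ under $\mu\times\nu$.

Apply the minimax theorem to $\mathbb E_\nu\langle r_u,(I-\Pi)r_u\rangle$, where $\Pi$ ranges over operators on $L^2(\mu)$ with $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le N_0$. It gives one $\Pi$ with $\langle r_u,(I-\Pi)r_u\rangle\le\epsilon_0^2$ for every $u$ in the net. The eigenvectors of $\Pi$ with eigenvalue above $1/2$ span a space $V$ of dimension at most $2N_0$, and $\operatorname{dist}(r_u,V)^2\le2\epsilon_0^2$. We may therefore fix $\nu$.

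*Step 3: decomposition into cells.* Partition the values of $x_{\le k}$ into $\exp(Ck(\ell+\log(1/\varepsilon)))$ cubes of diameter $k^{-1/4}$. By (9), the data points in each part lie within $\Gamma_0=2k^{-1/4}$ of some point $x_0$. Each part, paired with $\nu$, is a cell of size $\Gamma_0$, with
$$f=0,\qquad g(u)=\langle u,x_0\rangle,\qquad a=(x-x_0)/\Gamma_0,\qquad b=u.$$
Run $\lceil\log_2k\rceil$ rounds of Algorithm 1, with $K=Ck\ell^8$ for a sufficiently large $C$.

To see that step 3 of the algorithm is possible, add a small multiple of $I$ to both covariances, keeping the nuclear norm below $1/64$. Take a singular value decomposition $\Sigma_a^{1/2}\Sigma_b^{1/2}=O_1EO_2^T$, and put $\Lambda=E^{1/2}O_1^T\Sigma_a^{-1/2}$. Then
$$\Lambda\Sigma_a\Lambda^T=\Lambda^{-T}\Sigma_b\Lambda^{-1}=E,\qquad\operatorname{tr}E<1/64.$$
Moreover, $\langle a,b\rangle-\langle a',b'\rangle$ is a function of $x$ plus a function of $u$. So step 4 produces a valid representation (1).

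Within one round, the products involving a remainder have total weight at most $1/8$. By Markov's inequality, so do the parts that keep size $\Gamma$ in step 4. The weighted sum of squared sizes of the nonterminal children is thus at most $(\frac18+\frac18+\frac1{16})\Gamma^2\le\Gamma^2/2$.

At the end we have $\mu\times\nu=\sum_i\pi_i\,\rho_i\times\rho_i'$, with
$$\sum_{i\text{ nonterminal}}\pi_i\Gamma_i^2\le\Gamma_0^2/k.\tag{10}$$
Each round multiplies the number of cells by at most $e^{CK\ell}$. The total number of cells is therefore at most $\exp(Ck(\ell^{10}+\log(1/\varepsilon)))$.

*Step 4: the error on each cell.* Lemma 4.1 applies to every cell and gives a matrix $Q_i$. By (10) and $\mathcal Q_k\le1$, the nonterminal cells contribute a total squared error of at most $Ck^{-3}$.

Consider a terminal cell of size $\Gamma\le\Gamma_0$, and put
$$D=\min\{k^2,\lceil(128/\Gamma)^4\rceil\}.$$
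Then $k\le D\le k^2$ and $\Gamma^2\sqrt D\le C$. Centering (1) in both variables gives
$$\langle a-\mathbb Ea,b-\mathbb Eb\rangle=\Gamma^{-1}\langle x-\mathbb Ex,u-\mathbb Eu\rangle.$$
The operator $L^2(\rho')\to L^2(\rho)$ with this kernel has the same nonzero singular values as $\Sigma_a^{1/2}\Sigma_b^{1/2}$.

On the right side, the first $D$ coordinates contribute an operator of rank at most $D$. If $D=k^2$, there are no other coordinates. Otherwise, by (9), the other coordinates contribute nuclear norm at most $\Gamma^{-1}D^{-1/4}\le1/128$. Since the cell is terminal, the top $D$ singular values sum to at least $1/64-1/128=1/128$.

Theorem 4.4 now applies. By Lemma 4.1, the squared error on the cell is at most
$$2k^{-4}+C\,\frac{\Gamma^2}{k^2}\cdot\frac{\sqrt D\,\ell^2}{k}\le C\ell^2k^{-3}.$$

*Step 5: assembly.* Define
$$Q(x,u)=\sum_i\pi_i\,\frac{\rho_i(x)}{\mu(x)}\,\frac{\rho_i'(u)}{\nu(u)}\,Q_i(x,u).$$
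Rescaling rows and columns does not increase rank. Hence $\log\operatorname{rank}Q\le Ck(\ell^{10}+\log(1/\varepsilon))$. At each $(x,u)$ in the support, the coefficients of the $Q_i$ are nonnegative and sum to one. By convexity, the mean squared error of $Q$ is at most the $\pi$-average of the cell errors, which is at most $C\ell^2k^{-3}$. Steps 1 and 2 complete the proof. ∎

### B.6 Proof of Theorem 5.2

Assume $\lambda_k>0$. In the eigenbasis, $z=(x_j/\sqrt{\lambda_j})_{j\le k}$ is a standard Gaussian vector. Put $P=\lfloor e^{k/32}\rfloor\ge4N$. By Hoeffding's inequality for random sign vectors, there are unit vectors $\theta_1,\dots,\theta_P\in\mathbb R^k$ with $|\langle\theta_i,\theta_j\rangle|\le1/2$ for $i\ne j$.

Define $u_i$ by $u_{ij}=\sqrt{\lambda_k/\lambda_j}\,\theta_{ij}$ for $j\le k$, with all other coordinates zero. Then $|u_i|\le1$ and $\langle u_i,x\rangle_+=\sqrt{\lambda_k}\langle\theta_i,z\rangle_+$.

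Let $c_j$ be the normalized Hermite coefficients of the ReLU. Two integrations by parts show that $c_j=0$ for odd $j\ge3$, and that
$$c_j^2=\frac{((j-3)!!)^2}{2\pi\,j!}\asymp j^{-5/2}\qquad\text{for even }j\ge2.$$
Hence $s_k^2:=\sum_{j\ge k}c_j^2\asymp k^{-3/2}$.

Let $\Pi$ be the orthogonal projection onto Hermite degrees at least $k$, and put $y_i=\Pi\langle\theta_i,z\rangle_+/s_k$. These are unit vectors in $L^2(\mu)$. For $i\ne j$,
$$|\langle y_i,y_j\rangle|=s_k^{-2}\Big|\sum_{l\ge k}c_l^2\langle\theta_i,\theta_j\rangle^l\Big|\le2^{-k}.$$
Their Gram matrix has norm at most $1+P2^{-k}\le2$. Therefore
$$\sum_i\langle y_i,q\rangle^2\le2\|q\|^2\qquad\text{for all }q\in L^2(\mu).\tag{11}$$

Let $\dim V\le N$, and apply (11) to an orthonormal basis of $\Pi V$. The squared norms of the projections of the $y_i$ onto $\Pi V$ sum to at most $2N\le P/2$. Since $\Pi$ is a contraction,
$$\frac1P\sum_i\operatorname{dist}(\langle u_i,\cdot\rangle_+,V)^2\ge\tfrac12\lambda_ks_k^2\ge c\lambda_kk^{-3/2}.\tag{12}$$
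This proves the theorem. ∎

### B.7 Proofs of the corollaries

**Corollary 5.3.** We have $\max_{k\le j\le k^2}j^{-2\beta}(j/k^2)^{3/2}=k^{-2\omega}$. Apply Theorem 5.1 with $\varepsilon=k^{-\omega}$ and $k=\lfloor c_\beta\log N/(\log\log N)^{10}\rfloor$. Bounded values of $N$ are covered by $w_N\le1$. For the lower bound, apply Theorem 5.2 with $k=\lceil32\log(4N)\rceil$. ∎

**Corollary 5.4.** For any $\varepsilon'\in(0,1]$, the hypothesis of Theorem 5.1 holds with $k=\lceil3\sqrt r\,\varepsilon'^{-2/3}\rceil$. Take $\varepsilon'=c\varepsilon/\log^{3/2}(3r/\varepsilon)$. The lower bound is Theorem 5.2 with $k=r$. ∎

**Corollary 5.5.** For part 1, apply Corollary 5.3 to the empirical distribution, and project each column of $(XW)_+$ onto the resulting subspace. Homogeneity and the Eckart–Young theorem give the bound.

For optimality, take the Gaussian of Corollary 5.3 and $W=[u_1,\dots,u_P]$ from B.6, so that $\|W\|_F^2\le P$. By (12), the eigenvalues beyond the $N$th of the population Gram matrix of these neurons sum to at least $c_\beta P(\log N)^{-2\beta-3/2}$. Sample $n$ independent rows and multiply them by $1/2$. For large $n$, the law of large numbers gives both the spectral hypothesis and the same lower bound up to a constant.

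For part 2, suppose $V$ approximates every unit-norm neuron within $\varepsilon$. Then every network satisfies
$$\operatorname{dist}(h,V)\le\varepsilon\sum_j|\alpha_j||u_j|\le\varepsilon\mathcal R(h),$$
and the stated property follows from the triangle inequality. Conversely, taking $y=h$ to be a single neuron shows that the property implies $w_N(\mu)\le\varepsilon$. Now apply Corollary 5.3. ∎

**Corollary 5.6.** For the upper bound, choose $V$ of dimension $N$ that approximates every unit-norm neuron within $\varepsilon'=\varepsilon/9$. Query an orthonormal basis of $V$ with tolerance $\varepsilon'/\sqrt N$. This gives $\hat y\in V$ within $\varepsilon'$ of the projection of $y$ onto $V$.

Every unit-norm network satisfies $\|h\|\le1$ and $\operatorname{dist}(h,V)\le\varepsilon'$. Hence $|\langle h,y-\hat y\rangle|\le2\varepsilon'$. Any $\varepsilon'$-minimizer of $\|h\|^2-2\langle h,\hat y\rangle$ over unit-norm networks therefore has excess risk at most $9\varepsilon'$. Corollary 5.3 bounds $N$.

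For the lower bound, take the Gaussian on $\mathbb R^k$ with $\lambda_j=j^{-2\beta}$ and the labels $y_i$ from B.6. Let $h_i=\alpha\langle u_i,x\rangle_+$ with $\alpha=\min\{1,s_kk^\beta\}$. This is a unit-norm network, and $\alpha\ge c$ because $\beta\ge3/4$. Its improvement over the zero predictor is
$$2\alpha s_kk^{-\beta}-\tfrac12\alpha^2k^{-2\beta}\ge ck^{-\beta-3/4}.$$
Choose $k\asymp_\beta\varepsilon^{-4/(4\beta+3)}$ so that this is at least $2\varepsilon$. A successful output $\phi$ then satisfies $2\langle\phi,y_i\rangle\ge\|\phi\|^2+\varepsilon$, and so $\langle\phi/\|\phi\|,y_i\rangle\ge\sqrt\varepsilon$.

Let the oracle answer $0$ whenever that answer is legal. Fix the algorithm's randomness and consider the run in which every answer is $0$. By (11), each query of this run is inconsistent with at most $2/\tau^2$ indices $i$, and its output succeeds for at most $2/\varepsilon$ indices. For uniformly random $i$, the success probability is thus at most $(2n_q/\tau^2+2/\varepsilon)/P$. Since $P=\lfloor e^{k/32}\rfloor$, the lower bound follows. ∎
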